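# Approximate Convex Hull Results on Bounded Quadratic Programs Whose Constraints Meet at Most $k$ at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal G$ be a subset of the unit ball of $\mathbb R^n$ defined by $m$ quadratic inequalities, convex or not. Semidefinite descriptions of $\overline{\mathcal C}(\mathcal G):=\overline{\rm conv}\{(x,xx^T)\mid x\in\mathcal G\}$ are known for non-intersecting constraints. This paper lets the constraints intersect, and assumes that at most $k$ of their surfaces pass through any point of the ball. We prove that, once each constraint is tightened by $\varepsilon$ times a norm of its Hessian, the Lasserre relaxation of order $O(k\varepsilon^{-3/2})$ lies within $\varepsilon$ of $\overline{\mathcal C}(\mathcal G)$. The order depends on neither $n$ nor $m$, and its linear growth in $k$ is optimal. For linear and spherical constraints (with $n\ge k+2$ if some are nonconvex), no tightening is needed, and for $k\ge2$ the worst-case error at order $t$ is $\Theta(\min\{1,k^2/t^2\})$. For maximizing a quadratic form over an intersection of ellipsoids centered at the origin, the worst-case ratio of the Shor relaxation is exactly $k$. The main tool is a fixed-point argument that produces a combination of the constraints with few negative eigenvalues.

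**Keywords:** Convex hull, Intersecting constraints, Semidefinite programming, Lasserre hierarchy, Quadratically constrained quadratic programming

## 1 Introduction

Let $\mathcal G$ be a closed subset of the unit ball $\mathcal B\subseteq\mathbb R^n$. The subject of this paper is the lifted convex hull
$$\overline{\mathcal C}(\mathcal G):=\overline{\rm conv}\{(x,xx^T)\mid x\in\mathcal G\}.$$
For a quadratic function $f(x)=x^TQx+2c^Tx+c_0$, write $f[x,X]:=Q\bullet X+2c^Tx+c_0$. Then
$$\min\{f(x)\mid x\in\mathcal G\}=\min\{f[x,X]\mid (x,X)\in\overline{\mathcal C}(\mathcal G)\}.\tag{1}$$
A tractable approximation of $\overline{\mathcal C}(\mathcal G)$ therefore serves all quadratic objectives at once.

Several exact descriptions allow any number of constraints, provided that they do not intersect. Burer and Yang [11] treat linear cuts that do not meet inside the ball. Yang, Anstreicher and Burer [22] treat non-intersecting hollows in a bounded set. Joyce and Yang [15] show that a non-intersecting quadratic constraint with nonzero Hessian can be added to any closed set at the cost of one linear inequality in the lifted space. Related conditions appear in [2, 16].

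Less is known when constraints intersect. The relaxation of [11] can fail for two linear cuts that meet in the ball [10]. Exact descriptions have been found for particular configurations, such as two balls [9] and the planar bilinear set left open in [15] (see [24]). Polynomial-time algorithms exist for a fixed number of quadratic constraints [5] and for trust-region problems with few relevant faces [6], but they do not yield convex formulations.

We ask how the difficulty of convexification grows with the amount of intersection. Unless stated otherwise, the data are as follows:

- $q_i(x):=x^TA_ix+2a_i^Tx+\alpha_i$ for $i\in I=\{1,\dots,m\}$, where the $A_i$ are arbitrary symmetric matrices;
- $\mathcal G:=\{x\in\mathcal B\mid q_i(x)\le0,\ i\in I\}$;
- $\mathcal G_\varepsilon:=\{x\in\mathcal B\mid q_i(x)+\varepsilon\,\omega(q_i)\le0,\ i\in I\}$.

Here, for a quadratic function $q$ with quadratic part $x^TAx$,
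$$\omega(q):=\max\{\lambda_{\max}(A),0\}-\min\{\lambda_{\min}(A),0\}.$$
The function $\omega$ is convex, and $\|A\|\le\omega(q)\le2\|A\|$. In particular, linear constraints are unchanged in $\mathcal G_\varepsilon$. Let $k\ge1$ be an integer.

**Assumption 1** (at most $k$ at a time)**.** At every point of $\mathcal B$, at most $k$ of $q_1,\dots,q_m$ vanish.

The case $k=1$ says that the surfaces are disjoint in $\mathcal B$. The assumption always holds with $k=m$, and it holds with $k=n$ for generic data. It places no limit on how many constraints a point may violate.

We use the relaxations of Lasserre [17]. A linear functional $L$ on the polynomials of degree at most $2t$ is *feasible of order $t$* if $L(1)=1$ and
$$L(p^2)\ge0,\qquad L\big(p^2(1-\|x\|^2)\big)\ge0,\qquad L(p^2q_i)\le0\quad(i\in I),$$
for $\deg p\le t$ in the first condition and $\deg p\le t-1$ in the others. Let $\mathcal S_t(\mathcal G)$ be the set of resulting pairs $(L(x),L(xx^T))$, and define $\mathcal S_t(\mathcal G_\varepsilon)$ likewise from the tightened constraints. The set $\mathcal S_t(\mathcal G)$ contains $\overline{\mathcal C}(\mathcal G)$ and is described by $m+2$ linear matrix inequalities of size at most $(n+1)^t$. The Shor relaxation is $\mathcal S(\mathcal G):=\mathcal S_1(\mathcal G)$.

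Let $\mathcal Q$ be the set of quadratic functions with $0\le f\le1$ on $\mathcal B$. We measure the error of a set $\mathcal T$ in the lifted space by
$${\rm gap}(\mathcal T,\mathcal G):=\sup\Big\{\big(\min_{\mathcal G}f-f[x,X]\big)_+\ \Big|\ f\in\mathcal Q,\ (x,X)\in\mathcal T\Big\},$$
with $\min_\emptyset f=\infty$ and $\sup\emptyset=0$. By duality, this is the largest distance from a point of $\mathcal T$ to $\overline{\mathcal C}(\mathcal G)$, in a norm equivalent up to absolute constants to $\|x\|+\|X\|_*$.

Under Assumption 1, we prove the following.

1. For $0<\varepsilon\le1$ and $t\ge20(k+2)\varepsilon^{-3/2}$, we have ${\rm gap}(\mathcal S_t(\mathcal G_\varepsilon),\mathcal G)\le\varepsilon$. If the objective is imposed as a further tightened constraint, order $2(k+2)/\varepsilon$ suffices (Theorem 1). Linear growth in $k$ is necessary (Proposition 4), and the tightening cannot be omitted in general (Example 1).
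2. If every $A_i$ is a multiple of the identity, and either $n\ge k+2$ or all constraints are convex, then ${\rm gap}(\mathcal S_t(\mathcal G),\mathcal G)=O(\min\{1,k^2/t^2\})$ (Theorem 2). For $k\ge2$, this is sharp in $k$ and $t$ jointly.
3. For ellipsoids centered at the origin and a homogeneous objective, the Shor relaxation overestimates the maximum by a factor of at most $k$, and this factor is best possible (Corollary 3).

We are not aware of earlier bounds on the order in terms of $k$ alone. General convergence estimates, such as [3] and the recent [7], cover polynomials of any degree and can decay faster in $t$, but their constants depend on the constraint system. Fang and Fawzi [12] obtain the rate $O(n^2/t^2)$ on the sphere; see [20] for the ball. Theorem 2 has the same form with $k$ in place of $n$. In the setting of Corollary 3, the classical ratio is $O(\log m)$ [18], which is incomparable with ours.

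The proof in [15] decomposes a matrix along one active constraint and uses non-intersection to keep the pieces feasible. That step fails when two surfaces cross. Random rounding as in [18] tolerates crossings, but it takes a union bound over all $m$ constraints. We replace both devices by a topological argument. Section 2 shows that a point of the Shor relaxation can be rounded with a loss of order $k\|X-xx^T\|$. Section 3 makes $\|X-xx^T\|$ small by reweighting, and derives the main results, a lower bound and three corollaries. Section 4 gives examples, and Section 5 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $I_n$ for the identity matrix. The *covariance* of $(x,X)$ is $\Sigma:=X-xx^T$. For $f\in\mathcal Q$, the even and odd parts of $f$ give $\omega(f)\le1$ and $\|c\|\le1/4$. Hence $f$ is $5/2$-Lipschitz on $\mathcal B$.

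## 2 Covers of bounded order

A finite cover has *order at most $k+1$* if no point lies in more than $k+1$ of its members. The following lemma is the core of the paper. It is related to Yuan's lemma [23] and to the link between topology and inertia of quadratic forms developed by Agrachev; see [1]. Here the inertia is controlled by the order of the cover, whatever the number of functions. We use standard facts on semialgebraic dimension [8].

**Lemma 1.** *Let $k\ge0$ and $d\ge k+2$. Let $C_1,\dots,C_N$ be a closed cover of the unit sphere $S\subseteq\mathbb R^d$ of order at most $k+1$. Suppose that $p_j(z):=z^TH_jz+2b_j^Tz\ge0$ on $C_j$ for every $j$. Then some convex combination of $H_1,\dots,H_N$ has at most $k$ negative eigenvalues.*

*Proof.* Let $Y$ be the set of points of the standard simplex in $\mathbb R^N$ with at most $k+1$ nonzero coordinates. It is compact and semialgebraic, and $\dim Y\le k$. For $y\in Y$, let $H(y)$, $b(y)$ and $p_y$ denote the corresponding convex combinations.

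Suppose that the claim fails. By compactness, there is $\eta>0$ such that every $H(y)$ has at least $k+1$ eigenvalues below $-\eta$.

Sufficiently small open neighborhoods $U_j\subseteq S$ of the $C_j$ still form a cover of order at most $k+1$, and $p_j>-\eta/2$ on $U_j$. A subordinate partition of unity is a continuous map $\phi:S\to Y$ with
$$p_{\phi(z)}(z)>-\eta/2\qquad\forall\,z\in S.\tag{2}$$

Next we construct a map from $Y$ back to $S$. Put $M(y):=H(y)+\eta I_d$ and
$$P(y):=\tfrac12\big((M(y)^2)^{1/2}-M(y)\big)\succeq0.$$
The map $P$ is continuous and semialgebraic. The range of $P(y)$ is spanned by the eigenvectors of $H(y)$ with eigenvalue below $-\eta$, so ${\rm rank}\,P(y)\ge k+1$. Therefore the semialgebraic set
$$\{(y,c)\in Y\times\mathbb R^d\mid P(y)(c-b(y))=0\}$$
has dimension at most $k+(d-k-1)=d-1$. Its projection to $\mathbb R^d$ misses some $c$ with $\|c\|<\eta/4$. Fix this $c$ and define
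$$s(y):=\frac{P(y)(c-b(y))}{\|P(y)(c-b(y))\|}.$$
Then $s:Y\to S$ is continuous and semialgebraic. We have $s(y)^TH(y)s(y)\le-\eta$ and $(c-b(y))^Ts(y)\ge0$. Consequently,
$$p_y(s(y))\le-\eta+2\|c\|<-\eta/2\qquad\forall\,y\in Y.\tag{3}$$

The compact set $s(Y)$ has dimension at most $k<d-1$, so it lies in a closed spherical cap $D\ne S$. The map $s\circ\phi$ sends $D$ into itself. By Brouwer's theorem, it has a fixed point $z$. For $y=\phi(z)$, inequalities (2) and (3) contradict each other. □

### 2.1 Points with small covariance

We apply Lemma 1 to a sphere centered at $x$ whose squared radius is ${\rm tr}\,\Sigma$.

**Proposition 1.** *Let $C_1,\dots,C_N$ be a closed cover of $\mathcal B$ of order at most $k+1$, and let $g_j$ be quadratic functions with $g_j\ge0$ on $C_j$. If $\Sigma=X-xx^T\succeq0$ and ${\rm tr}\,X\le1$, then for some $j$,*
$$g_j[x,X]+(k+2)\,\omega(g_j)\|\Sigma\|\ge0.$$

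*Proof.* Let $\tau:={\rm tr}\,\Sigma$. If $\tau=0$ or $n\le k+2$, choose $j$ with $x\in C_j$. Then
$$g_j[x,X]\ge g_j(x)-\omega(g_j)\tau\ge-(k+2)\,\omega(g_j)\|\Sigma\|.$$

Otherwise, take a subspace $V\subseteq x^\perp$ of dimension $n-1\ge k+2$. For a unit vector $z\in V$, we have $\|x+\sqrt\tau z\|^2={\rm tr}\,X\le1$. The cover of $\mathcal B$ thus induces a cover of the unit sphere of $V$. For any quadratic $g$ with coefficients $(A,a,\alpha)$,
$$g(x+\sqrt\tau z)=z^T\big(\tau A+g(x)I_n\big)z+2\sqrt\tau\,(Ax+a)^Tz.$$
By Lemma 1, there is a convex combination $g$ of the $g_j$ for which the form $H:=\tau A+g(x)I_n$ has at most $k$ negative eigenvalues on $V$. It has at most $k+1$ on $\mathbb R^n$.

In particular $\lambda_{\max}(H)\ge0$, and hence $\lambda_{\min}(H)\ge-\tau\omega(g)$. It follows that
$$\tau\,g[x,X]=H\bullet\Sigma\ge-(k+1)\,\tau\,\omega(g)\|\Sigma\|.$$
The expression $g[x,X]+(k+2)\omega(g)\|\Sigma\|$ is therefore nonnegative. It is convex in $g$, so it is nonnegative at some $g_j$. □

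Assumption 1 supplies such a cover, obtained by sorting points according to the first constraint they violate.

**Proposition 2.** *Under Assumption 1, let $(x,X)\in\mathcal S(\mathcal G_\varepsilon)$ satisfy $(k+2)\|\Sigma\|\le\varepsilon$. Then for every quadratic function $f$ there is $y\in\mathcal G$ with*
$$f(y)\le f[x,X]+(k+2)\,\omega(f)\|\Sigma\|.$$

*Proof.* Denote the right side by $\gamma$, and suppose that $f>\gamma$ on $\mathcal G$. This includes the case $\mathcal G=\emptyset$. By compactness, every sufficiently small $\eta>0$ has two properties:

- no point of $\mathcal B$ satisfies $q_i=\eta$ for $k+1$ indices $i$;
- $f\ge\gamma+\eta$ on $C_{m+1}:=\{y\in\mathcal B\mid q_i(y)\le\eta\ \ \forall\,i\in I\}$.

For $j\in I$, let
$$C_j:=\{y\in\mathcal B\mid q_j(y)\ge\eta,\ \ q_i(y)\le\eta\ \ \forall\,i<j\}.$$
The closed sets $C_1,\dots,C_{m+1}$ cover $\mathcal B$. If $y\in C_j\cap C_{j'}$ with $j<j'$, then $q_j(y)=\eta$. Hence the cover has order at most $k+1$.

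Take $g_j:=q_j-\eta$ for $j\in I$ and $g_{m+1}:=f-\gamma-\eta$. Each $g_j$ is nonnegative on $C_j$, and each satisfies $g_j[x,X]+(k+2)\omega(g_j)\|\Sigma\|\le-\eta$. This contradicts Proposition 1. □

For linear and spherical constraints, only the covariance in $k+1$ directions matters, and these directions depend only on the objective. The argument is elementary, in the spirit of the dimension condition in [14].

**Assumption 2** (spherical)**.** $A_i=\kappa_iI_n$ for all $i\in I$. Moreover, $n\ge k+2$ or all $\kappa_i\ge0$.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Let $f$ have quadratic part $x^TQx$. Let $W$ be spanned by orthonormal eigenvectors for the $\min\{k+1,n\}$ smallest eigenvalues of $Q$, and let $\Pi$ be the orthogonal projector onto $W$. For every $(x,X)\in\mathcal S(\mathcal G)$ there is $y\in\mathcal G$ with*
$$f(y)\le f[x,X]+\omega(f)\,\Pi\bullet\Sigma.$$

*Proof.* If $n\le k+1$, then $\Pi=I_n$ and the constraints are convex, so $y=x$ works.

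Let $n\ge k+2$. Let $\lambda$ be the $(k+1)$-st smallest eigenvalue of $Q$, put $r:=({\rm tr}\,X)^{1/2}\le1$, and define
$$\ell_i(y):=q_i(y)+\kappa_i(r^2-\|y\|^2),\qquad h(y):=f(y)+\lambda(r^2-\|y\|^2).$$
Each $\ell_i$ is affine, with $\ell_i(x)=q_i[x,X]\le0$. The function $h$ is concave on $x+W$, and
$$h(x)=f[x,X]+(\lambda I_n-Q)\bullet\Sigma\le f[x,X]+\omega(f)\,\Pi\bullet\Sigma.$$
The compact convex set $\{y\in x+W\mid \|y\|\le r,\ \ell_i(y)\le0\ \forall\,i\}$ contains $x$, so it has an extreme point $y$ with $h(y)\le h(x)$.

Suppose that $\|y\|<r$. Since $\dim W=k+1$, some $k+1$ of the $\ell_i$ vanish at $y$. Since $n\ge k+2$, they vanish on a whole line through $y$. This line meets the sphere of radius $r$, where $\ell_i=q_i$, contradicting Assumption 1. Hence $\|y\|=r$, which gives $y\in\mathcal G$ and $f(y)=h(y)$. □

## 3 The convex hull results

In this section, we extract points of small covariance from higher-order relaxations. Let $\mathcal M_t$ be the cone of polynomials $\sigma_0+\sigma_1(1-\|x\|^2)$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degree at most $2t$ and $2t-2$. Feasible functionals of order $t$ are nonnegative on $\mathcal M_t$. We use three facts.

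- **(M1)** $\mathcal M_s\mathcal M_t\subseteq\mathcal M_{s+t}$, by expanding the product.
- **(M2)** A quadratic function that is nonnegative on $\mathcal B$ belongs to $\mathcal M_1$, by the S-lemma [19].
- **(M3)** If $g$ is quadratic, $g(\mathcal B)\subseteq[\alpha,\beta]$ with $\alpha<\beta$, and $P$ is a univariate polynomial of degree at most $s$ with $P\ge0$ on $[\alpha,\beta]$, then $P(g)\in\mathcal M_s$.

For (M3), the Markov–Lukács theorem [21, Theorem 1.21.1] writes $P(y)$ as a sum of terms of degree at most $s$. Each term is a square times one of $1$, $y-\alpha$, $\beta-y$ and $(y-\alpha)(\beta-y)$. Then (M1) and (M2) apply.

In the next three lemmas, $L$ is feasible of order $t$ for some list of constraints. A *weight* is a sum of squares $\sigma$ of degree at most $2t-2$ with $L(\sigma)>0$. For any weight, the point
$$(x_\sigma,X_\sigma):=\big(L(\sigma x),\,L(\sigma xx^T)\big)/L(\sigma)$$
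lies in the Shor relaxation of the same constraints. We denote its covariance by $\Sigma_\sigma$. Reweighting is a standard rounding device [4], and the choice of a weight by maximizing a high moment follows the argmax principle of [13].

**Lemma 2.** *Let $r\ge1$ be an integer, and let $s$ be a sum of squares with $\deg s+2r\le2t$ and $L(s)>0$. There is an affine function $\ell$ with $\ell^2\le2$ on $\mathcal B$ such that $\sigma:=s\,\ell^{2r-2}$ satisfies $L(\sigma)\ge L(s)/2$ and $\|\Sigma_\sigma\|\le2/r$.*

*Proof.* Let $\hat x:=(1,x)$. Let $u$ maximize $\Phi(u):=L\big(s\,(u^T\hat x)^{2r}\big)$ over the unit sphere of $\mathbb R^{n+1}$. Put $\ell:=u^T\hat x$ and $M:=L(\sigma\hat x\hat x^T)\succeq0$. Comparing $u$ with the first coordinate vector gives
$$2L(\sigma)\ge{\rm tr}\,M\ge u^TMu=\Phi(u)\ge L(s).$$
For a unit vector $v\perp u$, the second derivative of $\Phi(u\cos\theta+v\sin\theta)$ at $\theta=0$ is nonpositive. This says that $(2r-1)v^TMv\le u^TMu$.

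Hence the two largest eigenvalues of $M/L(\sigma)$ satisfy $(2r-1)\lambda_2\le\lambda_1$ and $\lambda_1+\lambda_2\le2$, so $\lambda_2\le1/r$. For a unit vector $w\in\mathbb R^n$, the compression of $M/L(\sigma)$ to the span of $(1,0)$ and $(0,w)$ has determinant $w^T\Sigma_\sigma w$. By interlacing, this is at most $\lambda_1\lambda_2\le2/r$. □

A suitable factor $s$ keeps the objective value from deteriorating.

**Lemma 3.** *Let $0<\varepsilon\le1$, $t\ge20(k+2)\varepsilon^{-3/2}$ and $f\in\mathcal Q$. There is a weight $\sigma$ with*
$$(k+2)\|\Sigma_\sigma\|\le\varepsilon/2\qquad\text{and}\qquad f[x_\sigma,X_\sigma]\le L(f)+\varepsilon/2.$$

*Proof.* Set $\eta:=\varepsilon/4$, $r:=\lceil(k+2)/\eta\rceil\ge12$ and $b:=\lceil r/\sqrt{2\eta}\,\rceil$. Then $r+2b\le4r/\sqrt\varepsilon\le t$.

By (M2), $0\le L(f)\le1$. Thus $g:=1+\eta+L(f)-f$ maps $\mathcal B$ into $[0,3]$, and $L(g)=1+\eta$. Let $P:=T_b^2$, where $T_b$ is the Chebyshev polynomial of degree $b$, and put $s:=P(g)$.

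The polynomial $P$ takes values in $[0,1]$ on $[0,1]$, and it is increasing and convex on $[1,\infty)$. Its tangent line at $1+\eta$ therefore lies below $P+1$ on $[0,3]$. By (M3), $L(s)\ge P(1+\eta)-1$. Since
$$T_b(1+\eta)\ge\tfrac12(1+\sqrt{2\eta})^b\ge\tfrac12\,2^{b\sqrt{2\eta}}\ge2^{r-1},$$
we obtain $L(s)\ge4^{r-1}-1\ge r2^r\ge2^r/\eta$. Lemma 2 now gives a weight $\sigma=s\,\ell^{2r-2}$ with $L(\sigma)\ge2^{r-1}/\eta$ and $(k+2)\|\Sigma_\sigma\|\le2\eta$.

Finally, $1+(y-1)P(y)\ge0$ on $[0,3]$, so $\ell^{2r-2}\big(1+(g-1)s\big)\in\mathcal M_{r+2b}$. Hence
$$L(\sigma(g-1))\ge-L(\ell^{2r-2})\ge-2^{r-1}\ge-\eta L(\sigma),$$
where the middle inequality is (M3) applied to $\ell^2$. Dividing by $L(\sigma)$ gives $f[x_\sigma,X_\sigma]\le L(f)+2\eta$. □

When the relevant directions are known in advance, the covariance can be reduced faster. The next lemma is a variant of the polynomial kernel method of [12, 20].

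**Lemma 4.** *Let $\Pi$ be an orthogonal projector of rank $d\ge1$, and let $f\in\mathcal Q$. There is a weight $\sigma$ with*
$$f[x_\sigma,X_\sigma]+\Pi\bullet\Sigma_\sigma\le L(f)+C_0\,d^2/t^2,$$
*where $C_0$ is an absolute constant.*

*Proof.* For $t=1$, take $\sigma=1$. Let $t\ge2$, and identify $w:=\Pi x$ with a vector in $\mathbb R^d$. Put $N:=t-1$, $T:=N/6$, $\rho:=2^{-N}$ and $E_N(\theta):=\sum_{j=0}^N(\mathrm i\theta)^j/j!$. Since $T^N/N!\le(e/6)^N\le\rho$, for real $|\theta|\le T$ we have
$$|E_N(\theta)-e^{\mathrm i\theta}|\le\rho,\qquad|E_N(\theta)-E_{N-1}(\theta)|\le\rho.$$
Let $\psi(\xi)$ be the positive multiple of $(1-\|\xi\|^2/T^2)_+$ with $\int_{\mathbb R^d}\psi^2=1$. Polar coordinates give $\|\nabla\psi\|_{L^2}^2=d(d+4)/(2T^2)$. For $y\in\mathbb R^d$, define
$$p_y(w):=(2\pi)^{-d/2}\int\psi(\xi)\,E_N(\xi^Tw)\,e^{-\mathrm i\xi^Ty}\,d\xi.$$
This is a real polynomial in $w$ of degree at most $N$. Its coefficients are Fourier transforms of compactly supported Lipschitz functions, so the integrals below converge coefficientwise and commute with $L$. For $\|w\|\le1$, Plancherel's identity gives
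$$R(w):=\int p_y(w)^2\,dy=\int\psi^2|E_N|^2\,d\xi\in[(1-\rho)^2,(1+\rho)^2]$$
and
$$D(w):=\int\|y-w\|^2p_y(w)^2\,dy=\int\big\|-\mathrm iE_N\nabla\psi+(E_{N-1}-E_N)\psi\,w\big\|^2d\xi\le\Delta,$$
where $\Delta:=\big((1+\rho)\|\nabla\psi\|_{L^2}+\rho\big)^2$.

Both $R$ and $D$ are orthogonally invariant, so they are polynomials in $\|w\|^2$, of degree at most $t-1$ and $t$ respectively. By (M1)–(M3),
$$\int L(p_y^2)\,dy=L(R)\ge(1-\rho)^2$$
and
$$\int L\big(p_y^2\,(f+\|w-y\|^2)\big)\,dy=L(Rf)+L(D)\le(1+\rho)^2L(f)+\Delta.$$
Both integrands are nonnegative. Hence for some $y$, the polynomial $\sigma:=p_y^2$ is a weight and
$$\frac{L\big(\sigma\,(f+\|w-y\|^2)\big)}{L(\sigma)}\le\frac{(1+\rho)^2L(f)+\Delta}{(1-\rho)^2}\le L(f)+16\rho+4\Delta.$$
The left side equals $f[x_\sigma,X_\sigma]+\Pi\bullet\Sigma_\sigma+\|\Pi x_\sigma-y\|^2$, and $16\rho+4\Delta=O(d^2/t^2)$. □

We can now state the main theorems.

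**Theorem 1.** *Let Assumption 1 hold, and let $0<\varepsilon\le1$.*

*(a) If $t\ge20(k+2)\varepsilon^{-3/2}$, then*
$$\overline{\mathcal C}(\mathcal G_\varepsilon)\subseteq\mathcal S_t(\mathcal G_\varepsilon)\qquad\text{and}\qquad{\rm gap}(\mathcal S_t(\mathcal G_\varepsilon),\mathcal G)\le\varepsilon.$$

*(b) Let $t\ge2(k+2)/\varepsilon$, and let $f$ be any quadratic function. If the constraints of $\mathcal G_\varepsilon$ together with $f+\varepsilon\,\omega(f)\le0$ admit a feasible functional of order $t$, then $f(y)\le0$ for some $y\in\mathcal G$.*

*Proof.* (a) The inclusion holds at every order. Let $L$ be feasible of order $t$ for $\mathcal G_\varepsilon$, and let $f\in\mathcal Q$. Take $\sigma$ from Lemma 3. Proposition 2, applied to $(x_\sigma,X_\sigma)\in\mathcal S(\mathcal G_\varepsilon)$, gives $y\in\mathcal G$ with
$$f(y)\le f[x_\sigma,X_\sigma]+\varepsilon/2\le L(f)+\varepsilon.$$

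(b) Lemma 2 with $s=1$ and $r=t$ gives a weight with $(k+2)\|\Sigma_\sigma\|\le\varepsilon$. Proposition 2 then gives $y\in\mathcal G$ with $f(y)\le f[x_\sigma,X_\sigma]+\varepsilon\,\omega(f)\le0$. □

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, for every $t\ge1$,*
$${\rm gap}(\mathcal S_t(\mathcal G),\mathcal G)\le\min\{1,\ Ck^2/t^2\}.$$

*Proof.* Let $L$ be feasible of order $t$, and let $f\in\mathcal Q$. Take $\Pi$ from Proposition 3 and then $\sigma$ from Lemma 4. Proposition 3, applied to $(x_\sigma,X_\sigma)$, gives $y\in\mathcal G$ with $f(y)\le L(f)+C_0(k+1)^2/t^2$. Also $f(y)-L(f)\le1$. □

The next proposition shows that the dependence on $k$ cannot be improved, even for linear constraints.

**Proposition 4.** *Let $n\ge k\ge2$, $t\ge1$ and $0<\delta<\delta_0:=\left(\frac{k-1}{k+2t-3}\right)^2$. There is a nonempty $\mathcal G$, defined by linear constraints satisfying Assumption 1, with ${\rm gap}(\mathcal S_t(\mathcal G),\mathcal G)>\delta$.*

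*Proof.* Write $w:=(x_1,\dots,x_k)$. Let $L$ be integration against the uniform probability measure on the unit sphere of $\mathbb R^k\times\{0\}$. Let $p$ have degree at most $s:=t-1$ with $L(p^2)=1$. For a unit vector $a\in\mathbb R^k$, put $\mu:=L(p^2a^Tw)$.

Let $\nabla$ denote the spherical gradient. Expansion in spherical harmonics gives $\int\|\nabla p\|^2\le s(s+k-2)$. The spherical Laplacian of $a^Tw$ is $-(k-1)a^Tw$, and $\|\nabla(a^Tw)\|^2=1-(a^Tw)^2$. Integration by parts and the Cauchy–Schwarz inequality give
$$(k-1)^2\mu^2=\Big(\int2p\,\nabla p\cdot\nabla(a^Tw)\Big)^2\le4s(s+k-2)(1-\mu^2).$$
Hence $1-\mu^2\ge(k-1)^2/\big((k-1)^2+4s(s+k-2)\big)\ge\delta_0$.

Fix $\beta$ with $\sqrt{1-\delta_0}<\beta<\sqrt{1-\delta}$. Then $L$ is feasible of order $t$ for any constraints $a_i^Tw\le\beta$ with $\|a_i\|=1$. Choose finitely many $a_i$ so densely that these constraints imply $\|w\|^2<1-\delta$. Choose them also so that no $k+1$ lie on an affine hyperplane of $\mathbb R^k$, which gives Assumption 1. For $f:=1-\|w\|^2\in\mathcal Q$, we have $L(f)=0$ and $\min_{\mathcal G}f>\delta$. □

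Since $\delta_0\ge\frac1{36}\min\{1,k^2/t^2\}$, Theorem 2 is sharp up to a constant factor for $k\ge2$. In this construction $\mathcal G_\varepsilon=\mathcal G$, and $L$ remains feasible when $f\le0$ is added. Thus both parts of Theorem 1 (the second applied to $f-\varepsilon$) require
$$t\ge1+\tfrac12(k-1)(\varepsilon^{-1/2}-1).$$

The following example shows that neither the tightening in Theorem 1 nor the second sentence of Assumption 2 can be removed.

**Example 1.** Let $n=1$, fix $t$, and let $L$ be the uniform average over $[-1,1]$. By compactness, there is $r>0$ such that $L(p^2(x-c)^2)\ge r^2L(p^2)$ whenever $|c|\le1$ and $\deg p\le t-1$. Cover $[-1,1]$ by finitely many intervals $(c_i-r,c_i+r)$ with $|c_i|\le1$ and distinct endpoints. Put $q_i:=r^2-(x-c_i)^2$. Assumption 1 holds with $k=1$ and $\mathcal G=\emptyset$, but $\mathcal S_t(\mathcal G)\ne\emptyset$.

Three corollaries close the section. The first concerns the relaxation of the original constraints, with the tolerance moved to the conclusion. Its hypothesis extends that of disjoint hollows [15, 22] to hollows that overlap at most $k$ at a time.

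**Corollary 1.** *Suppose that all $A_i\ne0$ and that no point of $\mathcal B$ violates more than $k$ constraints. If $0<\varepsilon\le1$ and $t\ge20(k+2)\varepsilon^{-3/2}$, then ${\rm gap}(\mathcal S_t(\mathcal G),\mathcal G_{-\varepsilon})\le\varepsilon$.*

*Proof.* The functions $q_i-\varepsilon\,\omega(q_i)$ satisfy Assumption 1. Apply Theorem 1(a) to them. □

For convex constraints with a Slater point, no tolerance in the constraints is needed, and only intersections at feasible points count.

**Corollary 2.** *Suppose that all $A_i\succeq0$ and that at most $k$ of the $q_i$ vanish at any point of $\mathcal G$. Let $x^0\in\mathcal B$ and $\gamma>0$ satisfy $q_i(x^0)<-\gamma\,\omega(q_i)$ for all $i$. If $0<\varepsilon\le1$ and $t\ge20(k+2)\varepsilon^{-3/2}$, then*
$${\rm gap}(\mathcal S_t(\mathcal G),\mathcal G)\le(1+5/\gamma)\,\varepsilon.$$

*Proof.* Let $\rho_i(y):=\inf\{s>0\mid q_i(x^0+(y-x^0)/s)\le0\}$. This gauge is continuous because $q_i(x^0)<0$. Put $\rho:=\max_i\rho_i$ and $\theta:=\varepsilon/\gamma$. Cover $\mathcal B$ by
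$$C_0:=\{y\in\mathcal B\mid\rho(y)\le1+\theta\},\qquad C_i:=\{y\in\mathcal B\mid\rho_i(y)=\rho(y)\ge1+\theta\}\quad(i\in I).$$
If $y\in C_i$ with $i\in I$, then $x^0+(y-x^0)/\rho(y)$ is a point of $\mathcal G$ at which $q_i$ vanishes. Hence the cover has order at most $k+1$. By convexity, $g_i:=q_i-\theta|q_i(x^0)|$ is nonnegative on $C_i$.

Let $f\in\mathcal Q$. If $y\in C_0$, then $x^0+(y-x^0)/(1+\theta)$ lies in $\mathcal G$ within distance $2\theta$ of $y$. So $g_0:=f-\min_{\mathcal G}f+5\theta$ is nonnegative on $C_0$.

Given a feasible $L$, take $\sigma$ from Lemma 3 and apply Proposition 1 to $(x_\sigma,X_\sigma)$. Since $\theta|q_i(x^0)|>\varepsilon\,\omega(q_i)$, the index it provides must be $0$. Therefore
$$\min_{\mathcal G}f\le f[x_\sigma,X_\sigma]+5\theta+\varepsilon/2\le L(f)+5\theta+\varepsilon.\qquad\square$$

The last corollary is an approximate S-lemma with an optimal constant. It does not involve the ball $\mathcal B$.

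**Corollary 3.** *Let $\mathcal E:=\{x\in\mathbb R^n\mid x^TA_ix\le1,\ i\in I\}$ be bounded, with all $A_i\succeq0$. Suppose that at most $k$ constraints are active at any point of $\mathcal E$. Then for every symmetric $Q$,*
$$\max\{Q\bullet X\mid X\succeq0,\ A_i\bullet X\le1,\ i\in I\}\le k\max_{x\in\mathcal E}x^TQx.$$
*For every $k$, the factor $k$ is best possible.*

*Proof.* Let $v:=\max_{\mathcal E}x^TQx\ge0$, and let $X$ be feasible. Write $X=RR^T$, where $R$ has independent columns and $R^TQR$ is diagonal. Deleting the columns whose diagonal entry is nonpositive preserves feasibility and does not decrease $Q\bullet X$. So we may assume that $\tilde Q:=R^TQR$ is positive definite, of size $d$ say. Put $\tilde A_i:=R^TA_iR$.

Since ${\rm tr}\,\tilde A_i\le1$, we have $Rz\in\mathcal E$ for every unit vector $z$. Hence $\tilde Q\preceq vI_d$, which settles the case $d\le k$.

For $d\ge k+1$, let $C_i$ be the set of unit vectors $z$ with $z^T\tilde A_iz=\max_jz^T\tilde A_jz$. This maximum is positive because $\mathcal E$ is bounded. Scaling $Rz$ to the boundary of $\mathcal E$ shows that the cover has order at most $k$, and that $z^T(v\tilde A_i-\tilde Q)z\ge0$ on $C_i$.

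By Lemma 1 with $k-1$ in place of $k$, there is a convex combination $\tilde A$ of the $\tilde A_i$ such that $v\tilde A-\tilde Q$ has at most $k-1$ negative eigenvalues. Each is at least $-v$. Thus
$$Q\bullet X={\rm tr}\,\tilde Q\le v\,{\rm tr}\,\tilde A+(k-1)v\le kv.$$

Sharpness is trivial for $k=1$. For $k\ge2$, take $n=k$, $Q=X=I_k$ and $A_i=a_ia_i^T$ with generic unit vectors $a_i$. At most $k$ constraints are active at any point, $Q\bullet X=k$, and $v\to1$ as the $a_i$ become dense in the sphere. □

## 4 Examples

We give three families in which the non-intersecting assumption of [15] can fail while $k$ remains bounded.

**Example 2** (exponentially many crossing cuts)**.** Let $a_1,\dots,a_m$ be unit vectors with $a_i^Ta_j\le1/2$ for $i\ne j$. Here $m$ can be exponential in $n$. Let
$$\mathcal G:=\{x\in\mathcal B\mid a_i^Tx\le5/6,\ i\in I\}.$$
Two cuts with $a_i^Ta_j=1/2$ cross inside the ball, so [11] does not apply. Three cuts cannot meet in $\mathcal B$, because the sum of their normals has norm at most $\sqrt6<5/2$. Theorem 2 with $k=2$ gives an error $O(1/t^2)$ with an absolute constant.

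**Example 3** (many trust regions)**.** Intersect $\mathcal B$ with any number of ellipsoids whose boundaries do not meet one another in the feasible set. They may all cross the unit sphere. The case $m=1$ is the two-trust-region subproblem [10]. If there is a Slater point with margin $\gamma$ as in Corollary 2, the error at order $t$ is $O((1+1/\gamma)\,t^{-2/3})$, uniformly in $n$ and $m$.

**Example 4** (bilinear constraints)**.** For each edge $\{i,j\}$ of an arbitrary simple graph, impose one constraint $\pm x_ix_j\le\theta_{ij}$, where $|\theta_{ij}|\ge\theta>0$. Since $\sum_{i<j}x_i^2x_j^2\le1/2$ on $\mathcal B$, Assumption 1 holds with $k=\lceil1/(2\theta^2)\rceil$. Each constraint has $\omega=1$. After the right sides are lowered by $\varepsilon$, Theorem 1 gives accuracy $\varepsilon$ at an order depending only on $\theta$ and $\varepsilon$.

## 5 Conclusion

For quadratic constraints in a ball, the number $k$ of surfaces that can meet at a point bounds the relaxation order needed to approximate the lifted convex hull, up to a tightening proportional to the Hessians. At any fixed accuracy below one, the worst-case order grows linearly in $k$, however many variables and constraints there are. For linear and spherical constraints under Assumption 2, the worst-case error is determined up to a constant factor for $k\ge2$.

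Three questions remain open. For general Hessians, the worst-case order in Theorem 1(a) lies between $k\varepsilon^{-1/2}$ and $k\varepsilon^{-3/2}$ up to constants (for $k\ge2$ and small $\varepsilon$), and we do not know the correct exponent. Proposition 2 proves that a good feasible point exists but gives no efficient way to find it. Finally, Theorems 1 and 2 use the ball to fix a scale, and an analogue for the unbounded sets of [15] would need a different measure of error.

## References

[1] A. Agrachev and A. Lerario. Systems of quadratic inequalities. *Proceedings of the London Mathematical Society*, 105(3):622–660, 2012.

[2] C. J. Argue, F. Kılınç-Karzan, and A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. *Mathematics of Operations Research*, 48(1):100–126, 2023.

[3] L. Baldi and B. Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. *Mathematical Programming*, 200:71–103, 2023.

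[4] B. Barak, P. K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of STOC*, 2017.

[5] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26(1):488–498, 2016.

[6] D. Bienstock and A. Michalka. Polynomial solvability of variants of the trust-region subproblem. In *Proceedings of SODA*, 2014.

[7] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[8] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[9] S. Burer. A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints. arXiv:2303.01624, 2023.

[10] S. Burer and K. M. Anstreicher. Second-order-cone constraints for extended trust-region subproblems. *SIAM Journal on Optimization*, 23(1):432–451, 2013.

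[11] S. Burer and B. Yang. The trust region subproblem with non-intersecting linear constraints. *Mathematical Programming*, 149:253–264, 2015.

[12] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, 190:331–360, 2021.

[13] F. Granha Jeronimo, P. Wu, and H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594, 2026.

[14] V. Jeyakumar and G. Y. Li. Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization. *Mathematical Programming*, 147:171–206, 2014.

[15] A. Joyce and B. Yang. Convex hull results on quadratic programs with non-intersecting constraints. Manuscript, December 2021.

[16] M. Kojima, S. Kim, and N. Arima. Extending exact convex relaxations of quadratically constrained quadratic programs. arXiv:2504.03204, 2025.

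[17] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[18] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

[19] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Review*, 49(3):371–418, 2007.

[20] L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM Journal on Optimization*, 32(4):2612–2635, 2022.

[21] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[22] B. Yang, K. Anstreicher, and S. Burer. Quadratic programs with hollows. *Mathematical Programming*, 170(2):541–553, 2018.

[23] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47:53–63, 1990.

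[24] Y. Zhang, Y. Ouyang, and B. Yang. Nonnegative quadratics over a quadrant with a bilinear constraint. arXiv:2608.16836, 2026.
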